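# A SHORT PROOF OF RISK EFFICIENCY FOR SEQUENTIAL BATCH MEANS UNDER AN INTEGRABLE STRONG APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pasupathy and Yeh (2020) assert that a batch means stopping rule for the steady-state mean has asymptotically the same risk as the best fixed sample size. We show that the assertion is false under its stated hypotheses, and give a short, self-contained proof after adding two. Their setting is a second-order stationary process with positive variance parameter, a Brownian approximation with error $O(n^{1/2-\lambda})$, non-overlapping batches of size $O(n^{1-\kappa})$, and an inflation term $n^{-\beta}$. We require in addition that the batch size grow faster than $n^{1-2\lambda}$, and that the random constant in the approximation have a finite moment of some order $p\ge2$ with $p>\beta/\lambda$. The restriction $\beta<1/4$ is then unnecessary. Two examples show that neither of the exponents $1-2\lambda$ and $\beta/\lambda$ can be lowered. The proof controls early stopping, at all sampling costs at once, by a single random variable.

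## 1 INTRODUCTION

Let $\{Y_j\}$ be a real-valued process with steady-state mean $\mu$, and write $S_n:=\sum_{j=1}^nY_j$ and $\bar Y_n:=S_n/n$. For constants $A,c>0$, the risk of stopping at time $T$ and reporting $\bar Y_T$ is

$$R_T(c):=A\,\mathbb E[(\bar Y_T-\mu)^2]+c\,\mathbb E[T].$$

We fix $A$ and let $c\to0$, so that $b:=\sqrt{A/c}\to\infty$. Pasupathy and Yeh (2020), henceforth PY, study the rule

$$T:=\min\{n\ge1:\ n\ge b\,s_n\},\qquad s_n:=\hat\sigma_n+n^{-\beta},\tag{1}$$

where $\beta>0$ and $\hat\sigma_n^2$ is the variance estimator formed from non-overlapping batches of deterministic size $m_n\le n$.

PY assume a strong approximation. That is, for some $\sigma>0$, $\lambda\in(0,1/2]$ and standard Brownian motion $B$,

$$K:=\sup_{n\ge1}\frac{|S_n-n\mu-\sigma B(n)|}{n^{1/2-\lambda}}<\infty\quad\text{a.s.}\tag{SA}$$

They also assume the following.

**A.1** The process is second-order stationary, with autocovariance function $\gamma$.

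**A.2** $\sum_{h\ge0}h\,\gamma(h)<\infty$.

**A.3** $m_n=O(n^{1-\kappa})$ for some $\kappa>0$.

Let $n^*$ be the best fixed sample size. The main theorem of PY, their Theorem 4, asserts that for $0<\beta<1/4$,

$$\lim_{c\to0}R_{n^*}(c)/R_T(c)=1.\tag{2}$$

**This is false under (SA) and A.1–A.3 alone.** Section 5 gives a process for which the ratio tends to zero, however the batches are chosen. We therefore cannot prove the statement as printed. We prove (2), for every $\beta>0$, under two further assumptions.

**A.4** $n^{1-2\lambda}/m_n\to0$.

**A.5** $\mathbb E[K^p]<\infty$ for some $p\ge2$ with $p>\beta/\lambda$.

Assumption A.4 makes precise the informal requirement in PY that the batches not be too small. Damerdji (1994) uses a condition of this type, with an extra logarithmic factor, to prove strong consistency. Assumption A.5 is automatic if the constant in (SA) is nonrandom and valid for all $n$. Section 5 shows that neither assumption can be dropped, and that the exponents $1-2\lambda$ and $\beta/\lambda$ are sharp.

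The only earlier argument for (2) in this setting that we know is the sketch in PY. It passes through tail bounds of every order for $\hat\sigma_n^2$, convergence of every moment of $T/n^*$, and the argument of Ghosh and Mukhopadhyay (1979) for independent data. We use none of these. Instead we bound one tail, that of $\sup_n1/s_n$, by merging batches. Time inversion of $B$ then turns this bound into uniform integrability of the loss. The only outside inputs are the Chernoff bound for chi-square variables and textbook facts about Brownian motion and convergence.

Several ingredients are classical. Proving risk efficiency through uniform integrability and a random-index limit theorem (Anscombe 1952) is the standard plan; see Chow and Yu (1981) for independent data, and Sriram (1987) and Lee (1996) for time series. The two-sided bound on $T$ in Section 4 comes from Chow and Robbins (1965). The comparison with Brownian batch means follows Damerdji (1994). Glynn and Whitt (1992) and Blanchet, Glynn, and Yang (2026) treat stopping rules for more general simulation output, but study coverage rather than risk.

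Throughout, $C$ denotes a positive constant that may change from line to line and does not depend on $n$, $\ell$, $x$ or $b$.

## 2 THE FIXED-SAMPLE BENCHMARK

Suppose (SA), A.1 and A.5 hold, and put $v_n:=n\,\mathbb E[(\bar Y_n-\mu)^2]$. Since $\|S_n-n\mu-\sigma B(n)\|_2=o(\sqrt n)$, we have $v_n\to\sigma^2$. Every $v_n$ is positive, because by A.1, $v_n=0$ would force $v_{jn}=0$ for all $j$. Now

$$\frac{R_n(c)}{cb}=\frac{b\,v_n}{n}+\frac nb\ge2\sqrt{v_n}.$$

The choice $n=\lceil\sigma b\rceil$ gives the value $2\sigma+o(1)$. Hence a minimizer $n^*$ tends to infinity with $b$, and the lower bound yields

$$R_{n^*}(c)/(cb)\to2\sigma.\tag{3}$$

This agrees with the benchmark in PY.

## 3 THE SEQUENTIAL ESTIMATOR

### 3.1 Batch Means as a Seminorm

Let $y$ be a real sequence, $1\le\ell\le n$, and $k:=\lfloor n/\ell\rfloor$. Write $\bar y_{(i)}$ for the mean of $y_{(i-1)\ell+1},\dots,y_{i\ell}$, and define

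$$V_{n,\ell}(y):=\min_{u\in\mathbb R}\Big(\frac\ell k\sum_{i=1}^k(\bar y_{(i)}-u)^2\Big)^{1/2},\qquad\hat\sigma_n:=V_{n,m_n}(Y).$$

The minimum is attained at the average of the batch means, so $\hat\sigma_n^2$ is the usual estimator. (Display (6) of PY omits the factor $m_n$, which their consistency statement requires. We have restored it.) Let $\xi_j:=B(j)-B(j-1)$. We need three facts.

First, $V_{n,\ell}$ is a seminorm that vanishes on constant sequences. Each batch sum of $Y-\mu-\sigma\xi$ is at most $2Kn^{1/2-\lambda}$ in absolute value. Therefore

$$|V_{n,\ell}(Y)-\sigma V_{n,\ell}(\xi)|\le2K\,(n^{1-2\lambda}/\ell)^{1/2}.\tag{4}$$

Second, $kV_{n,\ell}(\xi)^2$ is chi-square with $k-1$ degrees of freedom. By the Chernoff bound, for each $\eta>0$ there is a $C$ such that

$$\mathbb E[V_{n,\ell}(\xi)^2]\le1,\qquad\mathbb P(|V_{n,\ell}(\xi)-1|\ge\eta)\le Ce^{-n/(C\ell)}.\tag{5}$$

Third, merge the batches in groups of $r$, where $r\ell\le n$. By Jensen's inequality, this does not increase $\ell\sum_i(\bar y_{(i)}-u)^2$. It leaves $\lfloor k/r\rfloor\ge k/(2r)$ batches, so

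$$V_{n,r\ell}(y)\le\sqrt{2r}\,V_{n,\ell}(y).\tag{6}$$

### 3.2 Asymptotic Properties of the Variance Estimator

Define

$$M:=\sup_{n\ge1}1/s_n,$$

which does not depend on $c$. By A.5 we can fix $\theta$ with

$$1/p<\theta<\min\{1,\lambda/\beta\}.\tag{7}$$

**Theorem 1** Suppose (SA) and A.3–A.5 hold. Then

1. $s_n\to\sigma$ a.s., and $\sup_n\mathbb E[s_n^2]<\infty$;
2. $\mathbb E[M^q]<\infty$ for some $q>1$.

*Proof.* By (5), A.3 and the Borel–Cantelli lemma, $V_{n,m_n}(\xi)\to1$ a.s. The first part now follows from (4), (5), A.4 and $\mathbb E[K^2]<\infty$.

For the second part, let $x$ be large. If $M>x$, then $s_n<1/x$ for some $n$, and this forces both $n>x^{1/\beta}$ and $\hat\sigma_n<1/x$. For each $n>x^{1/\beta}$ define the deterministic integers

$$r_n:=\lceil x^{2\theta}n^{1-2\lambda}/m_n\rceil,\qquad\ell_n:=r_nm_n.$$

By A.4, $r_n\le Cx^{2\theta}$. By A.3 and $x<n^\beta$,

$$x^{2\theta}n^{1-2\lambda}\le\ell_n\le m_n+n^{1-2(\lambda-\theta\beta)}\le Cn^{1-\delta},\qquad\delta:=\min\{\kappa,2(\lambda-\theta\beta)\}>0.$$

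In particular $\ell_n\le n$. If $\hat\sigma_n<1/x$, then (4) and (6) give

$$\sigma V_{n,\ell_n}(\xi)\le\sqrt{2r_n}\,\hat\sigma_n+2Kx^{-\theta}\le Cx^{\theta-1}+2Kx^{-\theta}.$$

Since $\theta<1$, the term $Cx^{\theta-1}$ is below $\sigma/4$ for large $x$. So either $K>\sigma x^\theta/8$ or $V_{n,\ell_n}(\xi)\le1/2$. By (5) and Markov's inequality,

$$\mathbb P(M>x)\le\mathbb P(K>\sigma x^\theta/8)+\sum_{n>x^{1/\beta}}Ce^{-n^\delta/C}=O(x^{-p\theta}).$$

Any $q\in(1,p\theta)$ will do. □

## 4 OPTIMALITY OF THE SEQUENTIAL ESTIMATOR

We treat the sampling cost first.

**Theorem 2** Suppose (SA) and A.3–A.5 hold. Then $T<\infty$ a.s., and as $c\to0$, $T/b\to\sigma$ a.s. and in mean.

*Proof.* Since $s_n\to\sigma$, $T$ is finite. By (1), $T\ge b^{1/(1+\beta)}\to\infty$, and $bs_T\le T<1+bs_{T-1}$ for $b>1$. Hence $T/b\to\sigma$ a.s. For $b,x\ge1$,

$$\mathbb P(T>bx)\le\mathbb P(s_{\lfloor bx\rfloor}>x/2)\le C/x^2,$$

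so $T/b$ is uniformly integrable. □

We can now prove the main theorem.

**Theorem 3** Let $\beta>0$, and suppose (SA) and A.3–A.5 hold. Then $R_T(c)/(cb)\to2\sigma$ as $c\to0$. If A.1 also holds, then

$$\lim_{c\to0}\frac{R_{n^*}(c)}{R_T(c)}=1.$$

*Proof.* Put $Z_b:=\sqrt b\,(\bar Y_T-\mu)$, so that $R_T(c)/(cb)=\mathbb E[Z_b^2]+\mathbb E[T/b]$. By Theorem 2 and (3), it suffices to show that $\mathbb E[Z_b^2]\to\sigma$.

Let $\tau:=b/T$. By Theorem 2 and (1),

$$\tau\to1/\sigma\ \text{ a.s.},\qquad\tau\le1/s_T\le\min\{M,T^\beta\}.$$

By scaling and time inversion, $W_b(u):=uB(b/u)/\sqrt b$, with $W_b(0):=0$, is a standard Brownian motion. Since $W_b(\tau)=\sqrt b\,B(T)/T$, (SA) gives

$$Z_b=\sigma W_b(\tau)+e_b,\qquad e_b^2\le K^2\tau\,T^{-2\lambda}.\tag{8}$$

*The remainder.* By (8), $e_b\to0$ a.s. Since $\tau^{2\theta}\le T^{2\theta\beta}\le T^{2\lambda}$, we also have

$$e_b^2\le K^2\min\{\tau,\tau^{1-2\theta}\}.$$

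If $\theta\ge1/2$, this is at most $K^2$. Otherwise it is at most $K^2M^{1-2\theta}\le K^{1/\theta}+M$, by Young's inequality. Both bounds are integrable, so $\mathbb E[e_b^2]\to0$ by dominated convergence.

*The Brownian term.* The law of $W_b$ does not depend on $b$, and $\tau$ tends to a constant. By Slutsky's theorem and continuity of the map $(w,u)\mapsto w(u)$, the variable $W_b(\tau)$ converges in distribution to $N(0,1/\sigma)$.

Choose $\rho\in(1/2,q/2)$, with $q$ from Theorem 1, and let $H_b:=\sup_{u\ge0}|W_b(u)|/(1+u)^\rho$. For every $t\ge1$, Brownian scaling gives

$$\|H_b\|_t\le\sum_{i\ge0}2^{-i\rho}\Big\|\max_{u\le2^{i+1}}|W_b(u)|\Big\|_t=C_t\sum_{i\ge0}2^{i(1/2-\rho)}<\infty,$$

uniformly in $b$. Now $W_b(\tau)^2\le H_b^2(1+M)^{2\rho}$, with $2\rho<q$. By Hölder's inequality, $W_b(\tau)^2$ is bounded in $L^t$ for some $t>1$, and so is uniformly integrable. Thus $\mathbb E[W_b(\tau)^2]\to1/\sigma$, and (8) gives $\mathbb E[Z_b^2]\to\sigma$. □

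**Remark 1 (overlapping batches).** Let $\hat\sigma_n$ instead use all $k$ complete batches of length $m=m_n$ that start at $1,1+d,1+2d,\dots$, where $1\le d=d_n\le m$. Theorem 3 remains true if, in addition, $m_n\ge n^{1-2\lambda+2\zeta}$ for large $n$, for some $\zeta>\beta/p$.

To see this, choose $\theta$ in (7) with $\theta\beta<\zeta$. Then $r_n=1$ in the proof of Theorem 1, so (6) is not needed. The proof of (4) is unchanged. It remains to check (5).

Consider the linear map $y\mapsto(\sqrt{m/k}\,\bar y_{(i)})_{i\le k}$. Each observation lies in at most $2m/d$ batches, and $k>(n-m)/d$. So for $m\le n/2$ the map has squared norm at most $4m/n$. Its value at $\xi$ has mean squared length $1$, and centering removes a single direction. Hence $V_{n,m}$ is $\sqrt{4m/n}$-Lipschitz, and $1-4m/n\le\mathbb E[V_{n,m}(\xi)^2]\le1$.

An $L$-Lipschitz function $f$ of a standard normal vector satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2L^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.6). This gives first $\mathbb E[V_{n,m}(\xi)]=1-O(m/n)$, and then (5). For $m>n/2$, (5) holds by enlarging $C$.

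## 5 WHY THE ADDED ASSUMPTIONS CANNOT BE DROPPED

This section is not used in the proof above.

**Theorem 4** Fix $\lambda\in(0,1/2]$ and $\beta>0$. In each case below there is a process satisfying (SA), A.1 and A.2, with $\sigma=1$, that has the stated properties.

1. Given $0<p<\beta/\lambda$: $\mathbb E[K^p]<\infty$, yet $R_{n^*}(c)/R_T(c)\to0$ for every choice of batches.
2. Given $0<a<1-2\lambda$: all moments of $K$ are finite, yet $\limsup_{c\to0}R_{n^*}(c)/R_T(c)<1$ for non-overlapping batches of any size $m_n=o(n^a)$.

*Proof.* Take a possibly random partition of the positive integers into finite intervals, called cells, and a random variable $\epsilon\ge0$ with $\mathbb E[\epsilon^2]=1$. Let the partition, $\epsilon$ and $B$ be independent. Let $Q$ be the orthogonal projection that replaces each term of a sequence by the mean over its cell, and set

$$Y:=Q\xi+\epsilon(\xi-Q\xi).$$

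For $j\le0$, let the $Y_j$ be further independent standard normal variables.

Given the partition and $\epsilon$, the sequence $(Y_j)_{j\ge1}$ is centered Gaussian with covariance $Q+\epsilon^2(I-Q)$. Its unconditional covariance is therefore $I$. So A.1 and A.2 hold with $\mu=0$, and $R_{n^*}(c)/(cb)\to2$. Moreover, $S_n-B(n)$ is $\epsilon-1$ times the Brownian bridge of $B$ across the cell containing $n$.

*Part 1.* Choose $\alpha\in(\lambda p,\beta)$, and let $\mathbb P(N=j)$ be proportional to $j^{-1-\alpha}$ for $j\ge1$. The cells are $\{1,\dots,N\}$ and singletons, and $\epsilon$ is $0$ or $\sqrt2$ with equal probability. Then $S_n=B(n)$ for $n\ge N$, and $|S_n-B(n)|\le|B(n)-nB(N)/N|$ for $n\le N$. Hence

$$K\le2\sup_{0<t\le N}t^{\lambda-1/2}|B(t)|\overset{d}{=}2N^\lambda\sup_{0<t\le1}t^{\lambda-1/2}|B(t)|.$$

The last supremum is independent of $N$. It has all moments, by a dyadic sum like the one for $H_b$. Since $\lambda p<\alpha$, we get $\mathbb E[K^p]<\infty$.

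Let $n_0:=\lceil b^{1/(1+\beta)}\rceil$. On the event $\{\epsilon=0,\ N\ge n_0\}$, the first $N$ observations all equal $B(N)/N$. On that event $\hat\sigma_n=0$ for $n\le N$, so $T=n_0$ and $\bar Y_T=B(N)/N$. Consequently

$$\frac{R_T(c)}{cb}\ge\frac b2\,\mathbb E\big[N^{-1}\mathbb I\{N\ge n_0\}\big]\ge\frac{b}{C\,n_0^{1+\alpha}}\to\infty,$$

because $\alpha<\beta$.

*Part 2.* Let the cells end at $\lfloor i^{1/(1-a)}\rfloor$, $i\ge1$, and let $\epsilon^2$ be $1/2$ or $3/2$ with equal probability. The cell containing $n$ has $O(n^a)$ points. So, given $\epsilon$, $S_n-B(n)$ is centered normal with variance $O(n^a)$. Hence $\mathbb E[K^t]\le C_t\sum_nn^{t(a/2+\lambda-1/2)}$, which is finite for all large $t$.

Only $O(n^{1-a})$ cells meet $\{1,\dots,n\}$. The sums of $(Q\xi)_j^2$ over distinct cells are independent chi-square variables with one degree of freedom. By Jensen's inequality and the strong law,

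$$V_{n,m_n}(Q\xi)^2\le\frac1{\lfloor n/m_n\rfloor}\sum_{j\le n}(Q\xi)_j^2=O(m_nn^{-a})\to0\quad\text{a.s.}$$

Since $Y=\epsilon\xi+(1-\epsilon)Q\xi$, and $V_{n,m_n}(\xi)\to1$ a.s. by (5), we get $\hat\sigma_n\to\epsilon$ a.s. As in Theorem 2, $T/b\to\epsilon$ a.s. By (8), conditionally on $\epsilon$, $Z_b$ converges in distribution to $N(0,1/\epsilon)$. Fatou's lemma now gives

$$\liminf_{c\to0}R_T(c)/(cb)\ge\mathbb E[\epsilon+1/\epsilon]>2.\qquad\square$$

The first example also shows where the sketch in PY fails. In it $\mathbb P(\hat\sigma_n=0)\ge n^{-\alpha}/C$. Under A.3, the tail bound in their Theorem 2 would make this probability decay faster than every power of $n$.

## 6 SUMMARY AND CONCLUDING REMARKS

Under (SA), A.1 and A.3–A.5, the rule (1) is asymptotically risk efficient, and A.2 is not needed. For the whole range $0<\beta<1/4$ considered by PY, a moment of $K$ of order $\max\{2,1/(4\lambda)\}$ suffices. When $\lambda\le1/8$, Theorem 4 shows that no lower order suffices for that whole range.

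Known couplings supply such moments. Consider a bounded, strictly stationary sequence with $\sigma>0$ whose strong mixing coefficients at lag $h$ are $O(h^{1-w})$, where $2<w<3$. Dedecker, Merlevède, and Rio (2023, Theorem 3.1 and Section 4.1) construct a coupling with

$$\Big\|\max_{j\le n}|S_j-j\mu-\sigma B(j)|\Big\|_2=O\big(n^{1/w}(\log n)^{1/2-1/w}\big).$$

Summing over dyadic $n$ gives $\mathbb E[K^2]<\infty$ for every $\lambda<1/2-1/w$. If $w>8/3$, we may take $\lambda=1/8$. Theorem 3 then covers every $\beta<1/4$, with $m_n=\lfloor n^\nu\rfloor$ for any $\nu\in(3/4,1)$.

We have not settled the boundary case $p=\beta/\lambda$, batch sizes at the boundary of A.4, or whether the requirement $p\ge2$ can be relaxed. Our counterexamples are second-order stationary, as A.1 requires, but not strictly stationary. We do not know how far strict stationarity would allow A.5 to be weakened.

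## REFERENCES

Anscombe, F. J. 1952. "Large-Sample Theory of Sequential Estimation". *Proceedings of the Cambridge Philosophical Society* 48:600–607.

Blanchet, J., P. Glynn, and W. Yang. 2026. "Extending Subsampling to Sequential Stopping". arXiv:2609.00717.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

Chow, Y. S., and H. Robbins. 1965. "On the Asymptotic Theory of Fixed-Width Sequential Confidence Intervals for the Mean". *Annals of Mathematical Statistics* 36:457–462.

Chow, Y. S., and K. F. Yu. 1981. "The Performance of a Sequential Procedure for the Estimation of the Mean". *The Annals of Statistics* 9(1):184–189.

Damerdji, H. 1994. "Strong Consistency of the Variance Estimator in Steady-State Simulation Output Analysis". *Mathematics of Operations Research* 19(2):494–512.

Dedecker, J., F. Merlevède, and E. Rio. 2023. "Deviation Inequalities for Dependent Sequences with Applications to Strong Approximations". arXiv:2307.02255.

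Ghosh, M., and N. Mukhopadhyay. 1979. "Sequential Point Estimation of the Mean when the Distribution Is Unspecified". *Communications in Statistics - Theory and Methods* 8:637–652.

Glynn, P. W., and W. Whitt. 1992. "The Asymptotic Validity of Sequential Stopping Rules for Stochastic Simulations". *The Annals of Applied Probability* 2(1):180–197.

Lee, S. 1996. "Sequential Estimation for the Autocorrelations of Linear Processes". *The Annals of Statistics* 24(5):2233–2249.

Pasupathy, R., and Y. Yeh. 2020. "Risk-Efficient Sequential Simulation Estimators". In *Proceedings of the 2020 Winter Simulation Conference*, edited by K.-H. Bae, B. Feng, S. Kim, S. Lazarova-Molnar, Z. Zheng, T. Roeder, and R. Thiesing.

Sriram, T. N. 1987. "Sequential Estimation of the Mean of a First-Order Stationary Autoregressive Process". *The Annals of Statistics* 15(3):1079–1090.
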